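\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\spectral}{\textsc{Spectral}}
\newcommand{\power}{\textsc{Power-Method}}
\newcommand{\R}{\mathbb{R}}

\title{Spectral Robustness for Correlation Clustering\\ without Eigenvector Perturbation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation Clustering Reconstruction asks for a hidden partition, given corrupted answers to the question of whether two items belong together. Chierichetti, Panconesi, Re and Trevisan proved that a spectral algorithm solves it, up to the information-theoretic threshold, when an adversary edits the answers before random noise is added. We give a simpler proof for the same algorithm. Their proof, like the standard ones for block models, compares the computed eigenspace with the ideal one. Ours uses only that the rescaled noiseless matrix nearly fixes the computed vectors. That this suffices follows from one observation: the span of $k-1$ independent vectors contains a nonzero vector summing to zero on any $k-2$ prescribed clusters, and for such a vector the problem has only two clusters. The only results we quote are the inequalities of Weyl and Hoeffding. The argument also covers an adversary acting after the noise, and it lowers the factor $k^5$ in the original error bounds to $k^3$.
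\end{abstract}

\section{Introduction}

A guarantee proved in a purely random model says little about data that deviate from the model. Semi-adversarial models address this by letting an adversary make a bounded number of edits. Spectral algorithms often fail such tests, but Chierichetti, Panconesi, Re and Trevisan~\cite{cprt} found a natural one that they pass: in correlation clustering, if the edits precede the noise, a spectral algorithm tolerates asymptotically as many of them as any algorithm can. This paper gives a simpler proof of that theorem.

\subsection{The Setting}

There are $n$ items in $k$ hidden clusters of equal size, where $k\ge2$ is an unknown constant. A sign matrix records which pairs of items share a cluster. Noise flips each sign with probability $1/2-\epsilon$. An adversary flips up to $B$ signs, either before the noise (a \emph{pre-adversary}) or after it (a \emph{post-adversary}).

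The main theorem of~\cite{cprt}, Theorem~4.1 there, concerns a pre-adversary with $\epsilon=\omega(n^{-1/2})$ and $B=o(n^2)$. It states that, with probability $1-o(1)$, their Algorithm \spectral\ runs in time $\tilde O(n^2)$ and returns $k$ clusters with at most
\[
\frac{2048k^5}{\epsilon^2}+\frac{128k^5B}{n}=o(n)
\]
misclassified items.

\subsection{Our Contribution}

We prove this theorem for the same algorithm, with the same threshold and over the same range of parameters. Table~\ref{tab} shows where the two proofs differ. We do not revisit the lower bounds or the SDP algorithm of~\cite{cprt}.

\begin{table}[h]
\caption{The two analyses of Algorithm \spectral.}\label{tab}
\begin{center}
\begin{tabular}{|p{4.5cm}|p{5.2cm}|p{4.8cm}|}
\hline
 & \textbf{Original Proof} & \textbf{This Paper}\\
\hline
Points are near their centers & Davis--Kahan theorem, then an expansion of the projector distance & Triangle inequality\\
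\hline
Centers are far apart & Reverse projection bound and an explicit orthonormal eigenbasis & One test vector\\
\hline
Factor in the error bound & $k^5$ & $k^3$\\
\hline
\power & Assumed exact, cost quoted & Errors and cost bounded\\
\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{A Small Residual Is Enough.}
Let $H$ be the noiseless matrix, rescaled so that its top eigenvalue is $1$. We show that the clustering phase succeeds on \emph{any} $n\times(k-1)$ matrix $V$ with orthonormal columns whose residual $\|V-HV\|_F$ is small. The proof of this statement mentions no eigenvector, spectral gap or projection. For the top eigenvectors of the input, the residual is then bounded in one line.

\paragraph{Approximate Eigenvectors Are Covered.}
The top $k-1$ eigenvalues of the input are nearly equal, so a few power iterations need not tell their eigenvectors apart. The residual is insensitive to this. We can therefore prove the running time without the convention, adopted in~\cite{cprt}, that the \power\ is exact.

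\subsection{Roadmap}

Section~\ref{sec:related} reviews earlier proofs and says what we take from them. Section~\ref{sec:prel} fixes the model and the tools. Section~\ref{sec:spec} recalls the algorithm and contains its analysis.

\section{Related Work}\label{sec:related}

\paragraph{Semi-Adversarial Models.}
Correlation clustering is due to Bansal, Blum and Chawla~\cite{bbc}. The post-adversary corresponds to the outlier model of Makarychev, Makarychev and Vijayaraghavan~\cite{mmv}. The pre-adversary and Algorithm \spectral\ are from~\cite{cprt}. We also keep two elementary parts of the proof in~\cite{cprt}: bounding the edits in Frobenius norm, and arguing that random pivots avoid the few badly embedded vertices.

\paragraph{Analyses of Spectral Clustering.}
The standard analysis, as in Rohe, Chatterjee and Yu~\cite{rcy} and Lei and Rinaldo~\cite{lr}, applies the Davis--Kahan theorem~\cite{dk,yws}, aligns the computed and ideal eigenbases by a rotation, and computes the distances between the ideal rows. It ends by counting the points far from their centers, and we use the same count.

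Several analyses avoid the Davis--Kahan theorem. The closest to ours is the projection argument of McSherry~\cite{mcs} and Vu~\cite{vu}; see also the reduced-rank analysis of Zhou and Amini~\cite{za}. Our centers, the noiseless rows expressed in the computed coordinates, come from this line of work. There, one bounds the discarded part of the spectrum to show that the computed subspace nearly contains the signal. The points being clustered are weighted by the eigenvalues, whereas \spectral\ uses unweighted points and, for $k>2$, discards a negative eigenvalue of the same order as the signal. The structure theorem of Peng, Sun and Zanetti~\cite{psz}, simplified by Macgregor and Sun~\cite{ms}, approximates cluster indicators by eigenvectors and vice versa, and derives the separation of the centers from this. Mao and Zhang~\cite{mz} use polynomial approximation and entrywise estimates to obtain exact recovery in a purely random model.

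Our new step is Lemma~\ref{lem:sep}, which separates the centers using the residual alone. We have not found it in the literature, although its ingredients are classical: residuals already appear in~\cite{dk}, and choosing a test vector by counting dimensions is the device behind the Courant--Fischer theorem.

\paragraph{Approximate Eigenvectors.}
Boutsidis, Gittens and Kambadur~\cite{bgk} analyze spectral clustering with power iterations from a Gaussian start. Fairbanks, Sanders and Bader~\cite{fsb} study partitioning with blends of eigenvectors. Our running time bound uses the usual argument for orthogonal iteration~\cite{gvl,bgk}.

\section{Preliminaries}\label{sec:prel}

The clusters $C_1,\dots,C_k$ partition $[n]$ and have size $n/k$; Section~\ref{sec:unequal} relaxes this. The \emph{zero-error matrix} $M$ has $M_{ij}=1$ if $i$ and $j$ share a cluster, and $M_{ij}=-1$ otherwise. The noise flips the entries with $i\le j$ independently, each with probability $1/2-\epsilon$, where $0<\epsilon\le1/2$, and mirrors the result. The adversary flips at most $B$ entries and preserves symmetry. In either order, we write $M'$ for the matrix after the first operation and $M''$ for the matrix after both.

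The algorithm sees only $M''$. Its \emph{misclassified} vertices are counted under the best bijection between its $k$ output sets and the clusters. Throughout, $k\ge2$ is fixed and $n$ is sufficiently large. Running times count operations on real numbers, including roots and random samples, at unit cost.

\subsection{The Technical Toolkit}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of a vector, and $\|\cdot\|_{op}\le\|\cdot\|_F$ for the operator and Frobenius norms of a matrix.

\begin{theorem}[Weyl's Inequality, see~\cite{gvl}]
If $X,Y$ are real symmetric matrices of the same size, their $h$-th largest eigenvalues differ by at most $\|X-Y\|_{op}$, for every $h$.
\end{theorem}

\begin{theorem}[Hoeffding's Inequality~\cite{hoe}]
If $Z$ is a sum of independent mean-zero variables ranging in intervals of lengths $\ell_1,\ell_2,\dots$, then $\Pr(|Z|\ge u)\le2\exp(-2u^2/\sum_i\ell_i^2)$ for every $u>0$.
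\end{theorem}

The next bound is standard~\cite[Section~4.4]{ver}. We include the proof to fix the constant.

\begin{lemma}\label{lem:noise}
Let $Y$ be obtained by applying the noise to a fixed symmetric sign matrix $X$. With probability $1-o(1)$, $\|Y-2\epsilon X\|_{op}\le6\sqrt n$.
\end{lemma}
\begin{proof}
The matrix $N=Y-2\epsilon X$ has mean zero. For a unit vector $x$, the form $x^TNx$ is a sum of independent terms whose squared ranges add up to at most $16\sum_{i<j}x_i^2x_j^2+4\sum_ix_i^4\le8$. Hence $\Pr(|x^TNx|\ge3\sqrt n)\le2e^{-9n/4}$.

Take a maximal set of unit vectors at pairwise distance more than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so there are at most $9^n$ of them. Since $9<e^{9/4}$, with probability $1-o(1)$ they all satisfy $|x^TNx|\le3\sqrt n$. A unit vector $z$ with $|z^TNz|=\|N\|_{op}$ is within $1/4$ of some such $x$, and so
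\[
\|N\|_{op}\le|x^TNx|+|(z-x)^TN(z+x)|\le3\sqrt n+\tfrac12\|N\|_{op}.\qedhere
\]
\end{proof}

\subsection{Properties of the Zero-Error Matrix}

Let $H:=\frac{k}{2n}M$. If $x\in\R^n$ has cluster sums $s_c:=\sum_{i\in C_c}x_i$, then
\begin{equation}\label{eq:H}
(Hx)_i=\frac{k}{2n}\Big(s_a-\sum_{c\ne a}s_c\Big)\qquad\text{for all } i\in C_a.
\end{equation}
In particular, $Hx$ is constant on each cluster. By~\eqref{eq:H}, $H$ fixes the vectors that are constant on clusters and sum to zero, annihilates those whose cluster sums all vanish, and multiplies the all-ones vector by $1-k/2\le0$. These spaces have dimensions $k-1$, $n-k$ and $1$. So the $k-1$ largest eigenvalues of $H$ equal $1$, and the $k$-th equals $0$.

\section{The Spectral Algorithm}\label{sec:spec}

\subsection{Proof Strategy}

The algorithm represents vertex $i$ by the $i$-th row $p_i$ of a matrix $V\in\R^{n\times(k-1)}$ with orthonormal columns. We define the \emph{center} $q_i$ of vertex $i$ to be the $i$-th row of $HV$. By~\eqref{eq:H}, it depends only on the cluster of $i$. The \emph{residual} $r:=\|V-HV\|_F$ satisfies, by definition,
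\begin{equation}\label{eq:r}
\sum_{i=1}^n\|p_i-q_i\|^2=r^2.
\end{equation}
We show that a small residual also keeps different centers apart, that the clusters are then recovered, and finally that the residual is small.

\subsection{The Algorithm}

Algorithm~\ref{alg} is that of~\cite{cprt}, with its subroutine \textsc{Get-Clusters} written as line~\ref{l:balls}. As there, the threshold is
\[
t=\frac1{2\sqrt{2n}}.
\]

\begin{algorithm}[h]
\caption{\spectral$(M'',n,t)$, from~\cite{cprt}.}\label{alg}
\begin{algorithmic}[1]
\STATE\label{l:eig} With the \power, compute the largest eigenvalues $\lambda''_1,\lambda''_2,\dots$ of $M''$ in turn, with orthonormal eigenvectors $v_1,v_2,\dots$. Stop at the first $\hat k\ge2$ such that $|\lambda''_{\hat k-1}|>2|\lambda''_{\hat k}|$.
\STATE\label{l:balls} Let $p_1,\dots,p_n$ be the rows of $V=[v_1\cdots v_{\hat k-1}]$, and let $\mathcal S_i=\{j:\|p_i-p_j\|_\infty\le t\}$ for all $i\in[n]$.
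\STATE $\mathcal U\leftarrow[n]$
\FOR{$\ell=1,\dots,\hat k-1$}
\STATE Draw $i\in\mathcal U$ uniformly at random, repeating until $|\mathcal S_i\cap\mathcal U|\ge n/(2\hat k)$.
\STATE Output $\mathcal S_i\cap\mathcal U$ as a cluster, and set $\mathcal U\leftarrow\mathcal U\setminus\mathcal S_i$.
\ENDFOR
\STATE\label{l:last} Output $\mathcal U$ as the last cluster.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm \spectral\ Withstands the Pre-Adversary}

\begin{theorem}\label{thm:pre}
Consider a pre-adversary with $\epsilon=\omega(n^{-1/2})$ and $B=o(n^2)$. With probability $1-o(1)$, Algorithm \spectral\ runs in time $\tilde O(n^2)$ and outputs $k$ clusters, and the number of misclassified vertices is at most
\[
k^2(k-1)\Big(\frac{1296}{\epsilon^2}+\frac{576B}{n}\Big)\le\frac{2048k^5}{\epsilon^2}+\frac{128k^5B}{n}=o(n).
\]
\end{theorem}

The guarantee on the output holds both for exact eigenpairs and for the approximate ones computed by the \power, which we spell out at the end of the proof. In the next two lemmas, $V$ is an arbitrary $n\times(k-1)$ matrix with orthonormal columns.

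\begin{lemma}\label{lem:sep}
If $r\le1/2$, then $\|q_i-q_j\|_\infty>2t$ whenever $i$ and $j$ lie in different clusters.
\end{lemma}
\begin{proof}
Let $i\in C_a$ and $j\in C_b$. Asking that $Vy$ sum to zero on each of the other clusters imposes $k-2$ homogeneous linear equations on $y\in\R^{k-1}$. Take a solution with $\|y\|=1$, and let $x=Vy$, also a unit vector. By~\eqref{eq:H}, $Hx$ equals $\alpha:=\frac{k}{2n}(s_a-s_b)$ on $C_a$ and $-\alpha$ on $C_b$. The other clusters contribute nothing to $\langle x,Hx\rangle$, since on each of them $Hx$ is constant and $x$ sums to zero. Therefore
\[
\frac{2n}{k}\,\alpha^2=\alpha(s_a-s_b)=\langle x,Hx\rangle\ge1-\|(V-HV)y\|\ge1-r\ge\frac12.
\]
Since $\langle q_i-q_j,y\rangle=(Hx)_i-(Hx)_j=2\alpha$, we get $\|q_i-q_j\|^2\ge4\alpha^2\ge k/n$. So one of the $k-1$ coordinates of $q_i-q_j$ has absolute value more than $1/\sqrt n>2t$.
\end{proof}

\begin{lemma}\label{lem:round}
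Let $r\le1/(8k)$, and run lines~\ref{l:balls}--\ref{l:last} on $V$ with $\hat k=k$. With probability at least $1-64k^2r^2$, they take time $O(n^2)$ and output $k$ clusters with at most $32nr^2$ misclassified vertices.
\end{lemma}
\begin{proof}
Call $i$ \emph{good} if $\|p_i-q_i\|_\infty\le t/2$, and \emph{bad} otherwise. By~\eqref{eq:r}, at most $4r^2/t^2=32nr^2\le n/(4k)$ vertices are bad, so each cluster has at least $n/(2k)$ good vertices. By Lemma~\ref{lem:sep} and the triangle inequality, two good vertices $i,j$ satisfy $j\in\mathcal S_i$ if and only if they share a cluster.

Suppose that all draws so far were good. Then each earlier round removed all the good vertices of one cluster and no other good vertex. Hence $|\mathcal U|\ge n/(2k)$, and the next draw is bad with probability at most $64kr^2$. If it is good, it belongs to a new cluster and is accepted at once. Thus, with probability at least $1-64k^2r^2$, there are just $k-1$ draws, and each of the $k$ output sets contains all the good vertices of a different cluster. Only bad vertices are then misclassified, and the time is dominated by line~\ref{l:balls}.
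\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
The edits satisfy $\|M'-M\|_{op}\le\|M'-M\|_F\le2\sqrt B$. By Lemma~\ref{lem:noise}, with probability $1-o(1)$,
\begin{equation}\label{eq:eta}
\|M''-2\epsilon M\|_{op}\le\|M''-2\epsilon M'\|_{op}+2\epsilon\|M'-M\|_{op}\le6\sqrt n+4\epsilon\sqrt B=:\eta.
\end{equation}
Rescaling the input does not affect the algorithm, so we may run it on $A:=\frac{k}{4\epsilon n}M''$, for which
\[
\|A-H\|_{op}\le\delta:=\frac{k\eta}{4\epsilon n}=o(1).
\]
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. By Weyl's inequality, $\lambda_1,\dots,\lambda_{k-1}$ are within $\delta$ of $1$, and $|\lambda_k|\le\delta$. Moreover, exact eigenvectors satisfy $v_h-Hv_h=(1-\lambda_h)v_h+(A-H)v_h$. It follows, with one $\delta$ to spare, that
\begin{equation}\label{eq:key}
\hat k=k\qquad\text{and}\qquad\|v_h-Hv_h\|\le3\delta\quad\text{for all }h<k.
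\end{equation}
Hence $r^2\le9(k-1)\delta^2=o(1)$. By Lemma~\ref{lem:round}, with probability $1-o(1)$ the algorithm outputs $k$ clusters and misclassifies at most
\begin{equation}\label{eq:count}
32nr^2\le\frac{18k^2(k-1)\,\eta^2}{\epsilon^2n}
\end{equation}
vertices. The stated bounds follow from $\eta^2\le72n+32\epsilon^2B$ and $8(k-1)\le k^3$.

\paragraph{Running Time.}
It remains to show that the \power\ achieves~\eqref{eq:key} in time $\tilde O(n^2)$. We use orthogonal iteration, with a shift that makes the spectrum positive. Let $m=\lceil\ln^2n\rceil$, draw independent standard Gaussian vectors $g_0,g_1,\dots$, and set $\sigma=2\|A^mg_0\|^{1/m}$. Obtain $v_1,v_2,\dots$ by applying Gram--Schmidt to the vectors $(A+\sigma I)^mg_h$ for $h=1,2,\dots$, and report $v_h^TAv_h$ as the $h$-th eigenvalue. The first $k$ pairs cost $O(n^2\log^2n)$ in total. Run on $M''$, this procedure gives the same vectors and eigenvalue ratios, so it needs neither $k$ nor $\epsilon$.

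Use coordinates in an ordered orthonormal eigenbasis of $A$, where the $g_h$ are still standard Gaussian, and let $G_h=[g_1\cdots g_h]$. With probability $1-o(1)$, the following hold:
\begin{itemize}
\item $\|g_0\|\le n$ and $\|G_k\|_F\le n$, since their squares have expectation $O(n)$;
\item $|(g_0)_i|\ge1/n$ for a fixed $i$ with $|\lambda_i|=\|A\|_{op}$, and for every $h\le k$ the top $h\times h$ block of $G_h$ has least singular value at least $1/n$. Indeed, these quantities are almost surely positive, and their laws do not depend on $n$.
\end{itemize}
As $n^{1/m}\to1$, we then have $\sigma=(2+o(1))\|A\|_{op}$. Since $1-\delta\le\|A\|_{op}\le k$, all the numbers $\sigma+\lambda_i$ lie in $[1/2,4k]$. In particular, $(A+\sigma I)^mG_k$ has full column rank.

For $h\le k$, write $v_h=(A+\sigma I)^mG_hy$. Its first $h$ coordinates give $1\ge(\sigma+\lambda_h)^m\|y\|/n$. So the part of $v_h$ on the coordinates $i$ with $\lambda_i\le\lambda_h-1/4$ has norm at most
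\begin{equation}\label{eq:tail}
(\sigma+\lambda_h-1/4)^m\,n\|y\|\le n^2\Big(1-\frac1{16k}\Big)^m\le\frac1n.
\end{equation}
For $h<k$, this part includes every coordinate $i\ge k$. As $\delta\ge3k/\sqrt n$, we get $\|v_h-Av_h\|\le\delta+O(1/n)\le2\delta$. Hence $\|v_h-Hv_h\|\le3\delta$ and $v_h^TAv_h=1+o(1)$.

Finally, the rows of $[v_1\cdots v_k]$ have norm at most $1$. The squared entries in its first $k-1$ rows thus sum to at most $k-1$, and $v_1,\dots,v_{k-1}$ already contribute $k-1-o(1)$. Together with~\eqref{eq:tail}, this places all but $o(1)$ of the squared norm of $v_k$ on coordinates with $\lambda_k-1/4<\lambda_i\le\lambda_k$. So $|v_k^TAv_k|\le1/4+o(1)$, and line~\ref{l:eig} stops at $\hat k=k$. This proves~\eqref{eq:key}.
\end{proof}

\subsection{The Same Proof Handles the Post-Adversary}

The companion result~\cite[Theorem~4.7]{cprt} requires only a different value of $\eta$.

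\begin{theorem}\label{thm:post}
Consider a post-adversary with $\epsilon=\omega(n^{-1/2})$ and $B=o(\epsilon^2n^2)$. With probability $1-o(1)$, Algorithm \spectral\ runs in time $\tilde O(n^2)$ and outputs $k$ clusters, and the number of misclassified vertices is at most
\[
k^2(k-1)\Big(\frac{1296}{\epsilon^2}+\frac{144B}{\epsilon^2n}\Big)\le\frac{2048k^5}{\epsilon^2}+\frac{32k^5B}{\epsilon^2n}=o(n).
\]
\end{theorem}
\begin{proof}
Replace~\eqref{eq:eta} with
\[
\|M''-2\epsilon M\|_{op}\le\|M'-2\epsilon M\|_{op}+\|M''-M'\|_F\le6\sqrt n+2\sqrt B=:\eta.
\]
Again $\delta=o(1)$, so~\eqref{eq:count} holds, now with $\eta^2\le72n+8B$.
\end{proof}

\subsection{Clusters of Nearly Equal Size}\label{sec:unequal}

Suppose that $|C_a|=n/k+o(n)$ for all $a$. Equation~\eqref{eq:H} and Lemma~\ref{lem:sep} do not use the cluster sizes, and Lemma~\ref{lem:round} needs only $|C_a|\ge3n/(4k)$. As for the spectrum, $H$ vanishes on the orthogonal complement of the cluster indicators. In the basis of normalized indicators it has entries $\pm\frac{k}{2n}\sqrt{|C_a||C_b|}=\pm\frac12+o(1)$, positive exactly on the diagonal. The limiting $k\times k$ matrix has eigenvalues $1$, with multiplicity $k-1$, and $1-k/2$. By Weyl's inequality, the $k$ largest eigenvalues of $H$ are therefore within some $\zeta=o(1)$ of $1,\dots,1,0$.

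The proofs above now apply with $\delta+\zeta$ in place of $\delta$. In both settings, with probability $1-o(1)$, the algorithm outputs $k$ clusters with $o(n)$ misclassified vertices in time $\tilde O(n^2)$.

\end{document}
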